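# A sharp universality threshold for doped Gaussian circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $t$-doped Gaussian circuit on $n$ bosonic modes consists of Gaussian unitaries and $t$ local non-Gaussian gates. The number $t$ serves as a scale of non-Gaussianity, with arbitrary states appearing as $t\to\infty$. We prove that this scale ends at a finite level, and we locate that level exactly. To approximate every $n$-mode pure state, $n$ single-mode non-Gaussian gates are necessary and sufficient. For unitaries the number is $2n-1$. Neither count depends on the accuracy or on the energy of the target, and with $n-1$ gates some states are missed by a trace distance arbitrarily close to one. We find the exact thresholds for gates involving any number $\kappa\ge2$ of quadratures, and show that $O(n)$ evolutions under one fixed driven Kerr Hamiltonian are also universal. Lastly, for $\kappa\geq2$ we prove that tomography of doped states with a bounded second moment of the energy is efficient only if $\kappa t=O(1)$.

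## I. Introduction

Gaussian operations are the easy part of continuous-variable quantum information processing. It is therefore natural to treat them as free and to count the remaining gates. Mele et al. [1] call an $n$-mode unitary *$(t,\kappa)$-doped* if it has the form

$$U=G_tW_t\cdots G_1W_1G_0 ,$$

where the $G_i$ are Gaussian and each $W_i$ is generated by a polynomial in at most $\kappa$ of the quadratures $\hat x_1,\hat p_1,\dots,\hat x_n,\hat p_n$. Applying such a unitary to the vacuum gives a *$(t,\kappa)$-doped state*.

Their compression theorem says that, for $\kappa t\le n$, such a state is *$\kappa t$-compressible*: a Gaussian unitary maps it to a state that is the vacuum on all but $\kappa t$ modes. This makes tomography efficient for $\kappa t=O(1)$. It has since led to the symplectic rank, a monotone that bounds $t$ from below [2], and to learning algorithms for doped unitaries [3].

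At the other end of the scale, doped states are described as filling the Hilbert space when $t\to\infty$ [1, 4], by Lloyd–Braunstein universality [5]. Compilation methods do use more gates as the accuracy and the photon-number cutoff increase [6, 7]. Moreover, exact synthesis on a $D$-dimensional dual-rail space takes $\Theta(\sqrt D)$ uses of a fixed number-preserving gate for states, and $\Theta(D)$ for unitaries [8]. One polynomial gate can prepare any state approximately if it acts on all modes at once [9], but this says nothing about local gates.

Here we ask whether the limit $t\to\infty$ is needed at all. *Do doped circuits become dense at a finite value of $t$, and if so, at which one?*

### Doped states

Let $d_{\rm tr}$ denote the trace distance. The worst-case error of approximation by doped states takes only two values.

**Theorem 1 (Threshold for states).** *Let $\kappa\ge2$. With $\psi$ ranging over $n$-mode pure states and $\phi$ over $(t,\kappa)$-doped states,*

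$$\sup_\psi\,\inf_\phi\, d_{\rm tr}(\psi,\phi)=\begin{cases}0&\text{if }\kappa t\ge 2n,\\ 1&\text{if }\kappa t<2n.\end{cases}$$

*The first case needs no ancillas, and for $\kappa=2$ it needs only single-mode gates. The second case also holds for $\kappa=1$, and persists if Gaussian ancillas may be added and discarded.*

For example, ten single-mode non-Gaussian gates prepare every ten-mode pure state to any accuracy, however many photons it contains. With nine gates, some target is almost perfectly distinguishable from every possible output.

Applying Theorem 1 to $s$ modes, with the others regarded as ancillas, gives an optimal converse to the compression theorem.

**Corollary 2 (Converse to compression).** *Let $\kappa\ge2$ and $s\le n$. The closure of the $(t,\kappa)$-doped states contains all $s$-compressible states if and only if $2s\le\kappa t$.*

The symplectic rank of a pure state is the least $s$ for which it is $s$-compressible [2]. It is thus also an *upper* bound on the number of single-mode non-Gaussian gates needed for approximate preparation.

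### Doped unitaries

For unitaries we use the strong operator topology. Convergence in this topology implies convergence in every energy-constrained diamond norm.

**Theorem 3 (Threshold for unitaries).** *Let $\kappa\ge2$. The $(t,\kappa)$-doped unitaries are dense among all $n$-mode unitaries if and only if*

$$t\ \ge\ 2\lceil 2n/\kappa\rceil-1 .$$

*For $\kappa=2$, single-mode gates suffice. Below the threshold, for any $\kappa\geq1$, there is a unitary that every doped circuit misses by at least $0.49$ in trace distance on some coherent input of mean photon number at most $9$. This remains true with ancillas in an arbitrary state.*

### A single quartic Hamiltonian

The definition of Ref. [1] allows polynomials of any degree, and one might suspect that this freedom is what makes the thresholds finite. However, one Hamiltonian of degree four already gives a linear count. Consider the driven Kerr oscillator

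$$\hat H=\hat N^2+\mu\hat N+\nu(\hat a+\hat a^\dagger),\qquad \hat N=\hat a^\dagger\hat a. \tag{1}$$

**Theorem 4 (One-quadrature gates and Kerr gates).** *The $(2n+2,1)$-doped states are dense. For $n\ge2$, the $(4n+50,1)$-doped unitaries are dense. For almost every fixed $(\mu,\nu)\in(0,\infty)\times\mathbb R$, the same numbers of gates suffice when each non-Gaussian gate is instead an evolution $e^{-i\tau\hat H}$ with $\tau\ge0$.*

For $\kappa=1$ the lower bounds above are $2n$ and $4n-1$, so these counts are optimal up to additive constants. For Kerr gates they are asymptotically within a factor of two of optimal.

### Tomography of doped states

Refs. [1, 2] prove that tomography of $s$-compressible states is inefficient when $s$ grows. This does not settle the question for doped states, which form a subset. Indeed, some states with extensive doping can be learned efficiently [10]. Corollary 2 does not settle it either, because approximation in trace distance need not respect a moment constraint. A separate construction closes this gap.

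Let $\hat E_n=\frac12\sum_i(\hat x_i^2+\hat p_i^2)$ be the energy.

**Theorem 5 (Hardness of tomography).** *There are universal constants $c,E_0>0$, with $cE_0\ge1$, such that the following holds. Let $\kappa\ge2$, $t\ge1$, $\kappa t\le n$, $E\ge E_0$ and $0<\varepsilon\le1/5$. Suppose an algorithm learns every $(t,\kappa)$-doped state with $\operatorname{Tr}[\psi\hat E_n^2]\le n^2E^2$ to trace distance $\varepsilon$, with probability at least $2/3$. Then it uses at least*

$$\left(\frac{c\,nE}{m\,\varepsilon}\right)^{m/2}\ \text{copies},\qquad m=\lfloor\kappa/2\rfloor\lceil t/2\rceil\ge\frac{\kappa t}{6}.$$

The algorithm of Ref. [1] uses $(nE/\varepsilon)^{O(\kappa t)}$ copies. Hence, for fixed $E$ and $\varepsilon$ in this range, *tomography of doped states is efficient if and only if $\kappa t=O(1)$.*

## II. Discussion

Universality has a simple linear obstruction: if $\kappa t<2n$, some quadrature commutes with all the non-Gaussian gates. We have shown that, for states and $\kappa\ge2$, there is no other obstruction. For unitaries the same obstruction applies from both ends of the circuit, and again it is the only one.

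The main tool is a circuit that packs $n$ modes into one. It is analogous to Kolmogorov's superposition theorem [11], in which a fixed number of univariate functions represents a multivariate one. Storing many qubits in a few oscillators at the price of energy was studied in Ref. [12], and coherently digitising a mode into qubits in Ref. [13]. The new feature here is that each mode costs exactly two quadratures, whatever the resolution.

Our theorems count gates. They do not bound the squeezing, the intermediate energy or the evolution times, so they do not provide an efficient compiler. They show that, in this model, any superlinear lower bound on the number of non-Gaussian gates needed for approximation must restrict a second resource. The trade-off with intermediate energy remains open, as do the exact thresholds for $\kappa=1$.

## References

[1] F. A. Mele, A. A. Mele, L. Bittel, J. Eisert, V. Giovannetti, L. Lami, L. Leone and S. F. E. Oliviero, *Learning quantum states of continuous-variable systems*, Nat. Phys. **21**, 2002 (2025), arXiv:2405.01431.

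[2] F. A. Mele, S. F. E. Oliviero, V. Upreti and U. Chabaud, *The symplectic rank of non-Gaussian quantum states*, arXiv:2504.19319.

[3] X. Zhao and Q. Zhuang, *Efficient learning of bosonic unitaries beyond the Gaussian class*, arXiv:2607.27534.

[4] F. A. Mele, *Advances in quantum learning theory with bosonic systems*, arXiv:2605.08082.

[5] S. Lloyd and S. L. Braunstein, Phys. Rev. Lett. **82**, 1784 (1999).

[6] S. Sefi and P. van Loock, Phys. Rev. Lett. **107**, 170501 (2011).

[7] D. Rudolph et al., *A physical and universal model of bosonic computations with Solovay-Kitaev theorem*, arXiv:2609.40226.

[8] F. Wei, Z. Liu and Z.-W. Liu, *Fermionic and bosonic synthesis with optimal resource cost*, arXiv:2611.36465.

[9] F. Arzani, R. I. Booth and U. Chabaud, *Can effective descriptions of bosonic systems be considered complete?*, arXiv:2501.13857.

[10] X. Zhao, P. Liao, F. A. Mele, U. Chabaud and Q. Zhuang, *Complexity of quantum tomography from genuine non-Gaussian entanglement* (2024).

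[11] A. N. Kolmogorov, Dokl. Akad. Nauk SSSR **114**, 953 (1957).

[12] L. Brenner, B. Dias and R. Koenig, *Trading modes against energy*, arXiv:2509.18854.

[13] J. Hastrup, K. Park, J. B. Brask, R. Filip and U. L. Andersen, *Universal unitary transfer of continuous-variable quantum states into a few qubits*, arXiv:2106.12272.

[14] O. Bryngdahl, J. Opt. Soc. Am. **64**, 1092 (1974).

[15] G. Szegő, *Orthogonal Polynomials*, Chapter VIII.

[16] P. R. Halmos, *Lectures on Ergodic Theory*.

[17] B. Nehoran, J. Slote and H. Yuen, *All unitaries have constant depth quantum circuits*, arXiv:2609.40351.

[18] T. Kato, *Perturbation Theory for Linear Operators*, Chapter VII.

[19] M. Reed and B. Simon, *Methods of Modern Mathematical Physics I*.

## III. Methods

### A. Gates and circuits

For $u\in\mathbb R^{2n}$, let $\hat R(u)=u\cdot(\hat x_1,\hat p_1,\dots,\hat x_n,\hat p_n)$. For a subspace $A\subseteq\mathbb R^{2n}$, let $\mathcal M(A)$ be the von Neumann algebra generated by the operators $e^{i\hat R(u)}$ with $u\in A$.

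**Definition 6 (Gates and circuits).** A *$\kappa$-gate* is a unitary in some $\mathcal M(A)$ with $\dim A\le\kappa$. A *$(t,\kappa)$-circuit* is a product of Gaussian unitaries and at most $t$ $\kappa$-gates.

We use three elementary facts.

1. Gaussian conjugates of $\kappa$-gates are $\kappa$-gates. The Gaussian factors of a circuit can therefore be collected at any position.
2. A product of elements of $\mathcal M(A)$ and $\mathcal M(A')$ lies in $\mathcal M(A+A')$.
3. By the symplectic normal form of a subspace, $\mathcal M(A)$ is Gaussian-conjugate to $\mathcal B(L^2(\mathbb R^\alpha))\otimes L^\infty(\mathbb R^\beta)$, where $2\alpha+\beta=\dim A$.

In particular, the $1$-gates are the operators $e^{if(\hat R(u))}$ with $f$ real and measurable. Every single-mode unitary is a $2$-gate.

Polynomial Hamiltonians are taken to be essentially self-adjoint on Schwartz space. Doped unitaries are then $(t,\kappa)$-circuits. Conversely, Lemma S1 of the Supplemental Material (SM) shows that every $(t,\kappa)$-circuit is a strong limit of $(t,\kappa)$-doped unitaries. It therefore suffices to prove Theorems 1, 3 and 4 for circuits.

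### B. Packing $n$ modes into one

For $\zeta=X+iP$, write $D(\zeta)=e^{i(P\hat x-X\hat p)}$ and $|\zeta\rangle=D(\zeta)|0\rangle$. Points are *$\Delta$-separated* if their pairwise distances are at least $\Delta$. A *$(d,\Delta)$-register* is the span of $d$ single-mode coherent states with $\Delta$-separated labels.

For closed subspaces, $\mathcal F\subset_\eta\mathcal F'$ means $\|(\mathbb 1-\Pi_{\mathcal F'})\Pi_{\mathcal F}\|\le\eta$, where $\Pi$ denotes the orthogonal projector. These errors add along chains of inclusions. They are unchanged by unitaries and by tensoring with a common subspace.

The next theorem, proven in the SM, is our main technical result.

**Theorem 7 (Packing).** *Let $\mathcal F\subset L^2(\mathbb R^n)$ be finite-dimensional and let $\eta>0$. There is $d$ such that, for every $\Delta$, some circuit $C$ and some $(d,\Delta)$-register $\mathcal R$ satisfy*

$$C\mathcal F\subset_\eta\mathcal R\otimes|0\rangle^{\otimes(n-1)} .$$

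*The non-Gaussian gates of $C$ can be chosen in either of two ways:*

*(a) $2n$ $1$-gates;*

*(b) if $n\ge2$, one single-mode gate followed by $n-2$ pairs of $1$-gates, each pair acting on two canonically conjugate quadratures.*

### C. From packing to the thresholds

*Proof of sufficiency in Theorems 1 and 3.* The case $n=1$ is immediate, so let $n\ge2$ and $t=\lceil2n/\kappa\rceil$.

Given a state $\psi$, apply Theorem 7(b) to its span. Then $\psi$ is within $2\eta$ of $C^\dagger W^\dagger|0\rangle^{\otimes n}$ for some unitary $W$ on mode 1.

Give each $j$-gate the weight $j$. The gates of $WC$ have weights $2,1,\dots,1,2$, with total $2n$. The sequence can be cut at every integer cumulative weight between $2$ and $2n-2$. Cut it at

$$\min\{j\kappa,\,2n-2\},\qquad j=1,\dots,t-1 .$$

Every block has weight at most $\kappa$, so facts 1 and 2 turn it into one $\kappa$-gate. Thus $WC$ and its inverse are $(t,\kappa)$-circuits. For $\kappa=2$, each block is a Gaussian conjugate of a single-mode gate.

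Next, let $U$ be a unitary and $\mathcal F_0$ a finite-dimensional subspace. Apply Theorem 7(b) to $\mathcal F=\mathcal F_0+U\mathcal F_0$, with $\eta<1$. The map $(\Pi_{\mathcal R}\otimes\langle0|^{\otimes(n-1)})C$ on $\mathcal F$ has singular values in $[\sqrt{1-\eta^2},1]$. Its polar part is an isometry $\iota:\mathcal F\to\mathcal R$ with

$$\|C\psi-\iota\psi\otimes|0\rangle^{\otimes(n-1)}\|\le2\eta\|\psi\|\qquad(\psi\in\mathcal F).$$

Choose a single-mode unitary $W$ that preserves $\mathcal R$ and satisfies $W\iota=\iota U$ on $\mathcal F_0$. Then

$$\|(C^\dagger WC-U)\psi\|\le4\eta\|\psi\|\qquad(\psi\in\mathcal F_0). \tag{2}$$

Collect the Gaussian factors of $C$ at its input and cut $WC$ as before. All gates of the last block, including $W$, lie in one algebra $\mathcal M(A)$ with $\dim A\le\kappa$. So do their inverses. Hence $C^\dagger WC$ needs only $(t-1)+1+(t-1)$ $\kappa$-gates. ∎

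---

# Supplemental material

Section S1 collects two preliminary lemmas. Section S2 proves the packing theorem, and Section S3 proves the lower bounds in Theorems 1 and 3. Sections S4 and S5 prove Theorems 4 and 5.

## S1. Preliminaries

The vacuum wavefunction is $g(x)=\pi^{-1/4}e^{-x^2/2}$, and squeezing is $(S_K\chi)(x)=\sqrt K\chi(Kx)$. We write $\xi\simeq\xi'$ when the two vectors agree up to a phase and an error that the stated choice of parameters makes arbitrarily small. We use repeatedly that multiplication of unitaries is strongly continuous.

The first lemma extends the interpolation argument of Arzani, Booth and Chabaud [9] to gates controlled by commuting quadratures.

**Lemma S1 (Polynomial gates are dense).** *Every unitary in $\mathcal B(L^2(\mathbb R^\alpha))\otimes L^\infty(\mathbb R^\beta)$ is a strong limit of unitaries generated by essentially self-adjoint polynomials in the corresponding $2\alpha+\beta$ quadratures. For $\beta=0$, one such unitary prepares any given finite superposition of Fock states exactly from the vacuum.*

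*Proof.* Write the unitary as $e^{iB}$, with $B$ bounded, self-adjoint and in the same algebra. Let $\Pi_l$ project onto at most $l$ photons in each of the first $\alpha$ modes. Then $\Pi_lB\Pi_l\to B$ strongly with bounded norms, so the exponentials converge strongly.

The operator $\Pi_lB\Pi_l$ is a measurable Hermitian-matrix-valued function of $y\in\mathbb R^\beta$. By the theorems of Lusin and Weierstrass, it is an almost-everywhere limit of Hermitian matrix polynomials $M(y)$. By dominated convergence, it suffices to extend each $M(y)$ to a polynomial Hamiltonian that commutes with $\Pi_l$.

On one mode, for $j,k\le l$, consider

$$\frac{1}{\sqrt{j!\,k!}}\;\hat a^{\dagger j}\prod_{i=1}^l\Big(1-\frac{\hat N}{i}\Big)\,\hat a^k .$$

On the first $l+1$ Fock levels, this operator acts as the matrix unit from level $k$ to level $j$. Its adjoint acts there as the transposed matrix unit, so both commute with $\Pi_l$. Tensor products and linear combinations give the required extension.

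Finally, add $\sum_{i=1}^\alpha\prod_{j=0}^l(\hat N_i-j)^{2r}$, which vanishes on the range of $\Pi_l$. For large $r$, the Kato–Rellich theorem gives essential self-adjointness on the finite Fock span for each fixed $y$. A deficiency vector of the whole operator would be a deficiency vector in almost every fibre, so it vanishes. The last assertion follows by exponentiating a suitable constant matrix $M$. ∎

The second lemma is a Hilbert-space form of optical beam shaping with two phase plates [14].

**Lemma S2 (Beam shaping).** *Let $\varphi,\chi\in L^2(\mathbb R)$ be unit vectors and let $\eta>0$. For all sufficiently large $K$, there are real functions $\theta,h$ with*

$$\|S_K^\dagger e^{ih(\hat p)}e^{i\theta(\hat x)}\varphi-\chi\|\le\eta .$$

*Proof.* Let $\tilde\chi$ be the Fourier transform of $\chi$. Since $h$ is free, we only need the Fourier transform of $e^{i\theta}\varphi$ to have modulus close to $K^{-1/2}|\tilde\chi(p/K)|$. Since $\theta$ is free, we may take $\varphi\ge0$.

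Approximate both probability densities in $L^1$ by step functions whose steps have rational masses. Their square roots are then approximated in $L^2$. After subdividing the steps, we may assume

$$\varphi^2=\frac1r\sum_{j=1}^r\frac{1_{I_j}}{|I_j|},\qquad|\tilde\chi|^2=\frac1r\sum_{j=1}^r\frac{1_{J_j}}{|J_j|},$$

where each family consists of disjoint intervals. Let $x\mapsto\beta_jx+\gamma_j$, with $\beta_j>0$, map $I_j$ onto $J_j$. On $I_j$ set $\theta(x)=K(\beta_jx^2/2+\gamma_jx)$.

Completing the square shows that the Fourier transform of $e^{i\theta}\varphi1_{I_j}$ has modulus

$$\frac1{\sqrt{K\beta_j}}\left|\Big(e^{-i\hat p^2/(2K\beta_j)}\varphi1_{I_j}\Big)\Big(\frac{p/K-\gamma_j}{\beta_j}\Big)\right| .$$

As $K\to\infty$, the free evolution in this formula tends strongly to the identity. The $j$-th piece is therefore within $o(1)$ of a function of modulus $(rK|J_j|)^{-1/2}1_{KJ_j}$. The intervals $KJ_j$ are disjoint, so summing over $j$ proves the claim. ∎

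## S2. Packing many modes into one

### A. Creating a register from two modes

We first entangle the two modes so strongly that heterodyning one of them would leave the other in a coherent state. A single-mode gate then performs this measurement coherently and stores the amplified outcome in the measured mode itself. Finally, a weak beam splitter uses the stored outcome to return the other mode to the vacuum.

**Lemma S3 (Two modes for one gate).** *Let $\mathcal F\subset L^2(\mathbb R^2)$ be finite-dimensional and let $\eta>0$. There is $d$ such that, for every $\Delta$, a circuit $C$ with one single-mode non-Gaussian gate satisfies $C\mathcal F\subset_\eta\mathcal R\otimes|0\rangle$ for some $(d,\Delta)$-register $\mathcal R$.*

*Proof.* It suffices to treat the vectors $\psi$ of an orthonormal basis of $\mathcal F$, with common parameters and arbitrarily small error.

*Step 1: coherent heterodyning.* Define a Gaussian unitary $G_K$ and an isometry $V:L^2(\mathbb R)\to L^2(\mathbb R^2)$ by

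$$(G_K\psi)(x,y)=\frac{e^{ixy}}K\,\psi\Big(\frac xK,\frac yK\Big),\qquad(V\chi)(a,b)=\frac1{\sqrt{2\pi}}\int g(y-b)\,e^{-iay}\chi(y)\,dy .$$

We compare $(\mathbb 1\otimes V)G_K\psi$ with the unit vector

$$\Phi(x,a,b)=\frac1K\,\psi\Big(\frac aK,\frac bK\Big)\,e^{ib(x-a)}g(x-a).$$

Substituting $s=x-a$ and $s'=y-b$ gives

$$\langle\Phi,(\mathbb 1\otimes V)G_K\psi\rangle=\frac1{\sqrt{2\pi}}\iint g(s)g(s')\,e^{iss'}\,\Big\langle\psi,\psi\Big(\cdot+\frac{(s,s')}K\Big)\Big\rangle\,ds\,ds'\ \longrightarrow\ 1$$

as $K\to\infty$. Here we used dominated convergence, the continuity of translations, and the fact that $g$ is its own Fourier transform. Fix a large $K$.

*Step 2: discretising the outcome.* Regard $\Phi$ as a function of $(a,b)$ with values in the first mode. It equals $c_\psi(a,b)\,|a+ib\rangle$ for some $c_\psi\in L^2(\mathbb R^2)$.

Approximate the functions $c_\psi$ by step functions on a common finite grid of squares. Coherent states depend uniformly continuously on their labels on compact sets. After refining the grid we therefore have

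$$\Phi\simeq\sum_{j=1}^dc_j(\psi)\,|\zeta_j\rangle\otimes e_j ,$$

where the $\zeta_j$ are the centres of the squares and the $e_j$ are their normalised indicators. This fixes $d$.

*Step 3: storing the outcome.* As $L\to\infty$, the Gram matrix of the states $|L\zeta_j\rangle$ tends to the identity. Hence there are unitaries $J:L^2(\mathbb R^2)\to L^2(\mathbb R)$ with $\|Je_j-|L\zeta_j\rangle\|\to0$.

The map $JV$ is an isometry of the second mode. On any finite-dimensional subspace it agrees with a unitary $W$. Choose this subspace large enough to carry almost all the weight of each $G_K\psi$. Then

$$(\mathbb 1\otimes W)G_K\psi\simeq\sum_jc_j(\psi)\,|\zeta_j\rangle\otimes|L\zeta_j\rangle .$$

One beam splitter maps every $|\zeta\rangle\otimes|L\zeta\rangle$ to $|\sqrt{1+L^2}\,\zeta\rangle\otimes|0\rangle$. For large $L$, the resulting labels are $\Delta$-separated. ∎

### B. Absorbing a mode into a register

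Let $r_k=1_{[k,k+1)}\in L^2(\mathbb R)$. Note that $d$ points in the plane determine at most $d^2$ directions. If the points are $\Delta$-separated, a phase rotation therefore makes both their real parts and their imaginary parts $c_d\Delta$-separated, where $c_d>0$ depends only on $d$.

**Lemma S4 (One mode for two quadratures).** *For all $d,q,\eta,\Delta$ there is $\Delta'$ with the following property. For any $\Delta'$-separated $\zeta_1,\dots,\zeta_d$, there are a $(2,1)$-circuit $C$ and $\Delta$-separated points $\zeta'_{jk}$ such that*

$$C\big(|\zeta_j\rangle\otimes r_k\big)\simeq|\zeta'_{jk}\rangle\otimes|0\rangle\qquad(1\le j\le d,\ 0\le k<q),$$

*with error at most $\eta$. The two gates act on canonically conjugate quadratures. Similarly, on one mode, a $(2,1)$-circuit achieves $Cr_k\simeq|\zeta'_k\rangle$ with $\Delta$-separated labels.*

*Proof.* Let $\hat x_0$ be the position of the register mode, and let $\hat x,\hat p$ belong to the other mode. By Lemma S2, fix $\theta,h,s$ with $S_s^\dagger e^{ih(\hat p)}e^{i\theta(\hat x)}r_0\simeq|0\rangle$.

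We now choose, in this order, $K$ large, $\lambda>0$ small, $\Delta'$ large and $L$ large. Write $\zeta_j=X_j+iP_j$. After a rotation, and for large $\Delta'$, the $X_j$ are $q/\lambda$-separated and the $P_j$ are $\lambda Kq$-separated. Consequently, the intervals

$$I_{jk}=[\lambda X_j+k,\ \lambda X_j+k+1)$$

are disjoint, and the numbers $Q_{jk}=Kk-P_j/\lambda$ are $K$-separated.

*First gate.* Apply $e^{if_1(\hat x+\lambda\hat x_0)}$, where

$$f_1(y)=Q_{jk}\,y+\theta(y-\lambda X_j-k)\quad\text{for }y\in I_{jk},$$

and $f_1=0$ elsewhere. The input is the displacement of $|0\rangle\otimes r_0$ by $D(\zeta_j)\otimes D(k)$, which shifts $\hat x+\lambda\hat x_0$ by $\lambda X_j+k$.

In the state $|0\rangle\otimes r_0$, the variable $x+\lambda x_0$ lies in $[0,1)$ with probability tending to one as $\lambda\to0$. Also, $e^{i\theta(\hat x+\lambda\hat x_0)}\to e^{i\theta(\hat x)}$ strongly. With an error independent of $\zeta_j$ and $Q_{jk}$, the output is therefore

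$$\simeq|X_j+i(P_j+\lambda Q_{jk})\rangle\otimes D(k+iQ_{jk})\,e^{i\theta}r_0\ \simeq\ |X_j\rangle\otimes D(k+iQ_{jk})\,e^{i\theta}r_0 .$$

The last step uses $P_j+\lambda Q_{jk}=\lambda Kk\to0$.

*Second gate.* Apply $e^{if_2(\hat p)}$, where

$$f_2(p)=h(p-Q_{jk})-(LX_j/s-k)\,p\quad\text{for }|p-Q_{jk}|<K/2,$$

and $f_2=0$ elsewhere. These windows are disjoint. The probability of missing the correct window is a momentum tail of the fixed vector $e^{i\theta}r_0$. It tends to zero as $K\to\infty$, independently of the later parameters.

Following this gate by $S_s^\dagger$ on the second mode gives

$$\simeq|X_j\rangle\otimes|LX_j+iQ_{jk}/s\rangle .$$

*Beam splitter.* With $\tan\omega=1/L$, apply the passive transformation

$$(\zeta,\zeta')\mapsto(\zeta\sin\omega+\zeta'\cos\omega,\ \zeta\cos\omega-\zeta'\sin\omega).$$

The second label becomes $-i(Q_{jk}/s)\sin\omega$, which tends to zero as $L\to\infty$. The first label has imaginary part $(Q_{jk}/s)\cos\omega$. These values are $\Delta$-separated if $K\ge2s\Delta$ and $L\ge1$.

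For the single-mode statement, omit the register and the beam splitter, and put $X_j=P_j=0$. ∎

### C. Proof of Theorem 7

Step functions on fine grids are dense. After a dilation and a translation, we may therefore assume, at the cost of an error $\eta/2$, that

$$\mathcal F=\operatorname{span}\{r_0,\dots,r_{q-1}\}^{\otimes n}.$$

For (a), create a register from mode 1 by the last statement of Lemma S4. For (b), create one from modes 1 and 2 by Lemma S3. Then absorb the remaining modes one at a time by Lemma S4.

Each absorption multiplies the number $d$ of coherent states by $q$. All these numbers are thus fixed before any separation is chosen. For large separation, the Gram matrix of the vectors $|\zeta_j\rangle\otimes r_k$ is at least $\mathbb 1/2$. An error $\eta'$ on each of these vectors then gives an error at most $\sqrt{2dq}\,\eta'$ on their span.

Allow an error $\eta/(2n)$ at each stage. Choose the separations backwards, starting from the prescribed final $\Delta$. ∎

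## S3. Lower bounds on the number of gates

The normalised Hermite functions satisfy $\|\mathsf h_k\|_\infty\to0$ [15]. Consider a product Fock state with at least $J$ photons in each mode, and a unit vector $u$. The variable $\hat R(u)$ is a linear combination of $n$ independent single-mode quadratures, one of which has coefficient at least $n^{-1/2}$. Its density is therefore bounded by

$$\sqrt n\,\sup_{k\ge J}\|\mathsf h_k\|_\infty^2, \tag{S1}$$

which is independent of $u$ and tends to zero as $J\to\infty$.

### A. States

*Proof of necessity in Theorem 1.* Write the output of the circuit, including ancillas, as $t$ $\kappa$-gates applied to a Gaussian state. Requiring a quadrature of the $n$ system modes to commute with these gates imposes at most $\kappa t<2n$ linear conditions. Hence some system quadrature $\hat R(u)$, with $\|u\|=1$, has a Gaussian distribution in the output. We construct a target whose quadrature distributions are all far from Gaussian.

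Let $\xi_k$ be the Fock state with $k$ photons in each mode. In this state every unit quadrature has mean zero and variance $k+\frac12$. Fix $M$ and set $\ell_0=1$. By (S1) and Chebyshev's inequality, we can recursively choose increasing $k_j$ and $\ell_j$, for $j=1,\dots,M$, such that every unit quadrature in $\xi_{k_j}$ has probability at most $M^{-2}$

- of lying in any given interval of length $2M^2\ell_{j-1}$, and
- of lying outside $[-\ell_j,\ell_j]$.

Set $\psi=M^{-1/2}\sum_{j=1}^M\xi_{k_j}$.

Consider a Gaussian distribution with mean $z$ and standard deviation $\sigma$. Let $i$ be the least index in $\{0,\dots,M\}$ with $\sigma\le M\ell_i$, and let $i=M+1$ if there is none. Put

$$T=[z-M\sigma,\,z+M\sigma]\setminus[-\ell_{i-1},\ell_{i-1}],$$

with nothing removed if $i=0$. If $i\geq1$, then $\sigma>M\ell_{i-1}$, so the removed interval has Gaussian probability at most $1/M$. In every case, $T$ has Gaussian probability at least $1-2/M$.

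On the other hand, $\|1_T(\hat R(u))\xi_{k_j}\|\le1/M$ for every $j\ne i$. This follows from the first property when $j>i$ and from the second when $j<i$. Hence $\|1_T(\hat R(u))\psi\|^2\le4/M$.

The trace distance between $\psi$ and any output is therefore at least $1-6/M$, and $M$ is arbitrary. ∎

### B. Unitaries

*Proof of necessity in Theorem 3.* Let $s=\lceil2n/\kappa\rceil-1$, so that $\kappa s<2n$. A circuit below the threshold can be written as

$$W_{2s}\cdots W_{s+1}\,G\,W_s\cdots W_1,$$

with $G$ Gaussian and each $W_i$ a $\kappa$-gate. There are unit system quadratures $\hat R(u)$ and $\hat R(v)$ that commute with the first $s$ gates and the last $s$ gates, respectively.

A displacement $e^{iz\hat R(u)}$ of the input passes through the first $s$ gates, and $G$ maps it to another displacement. The last $s$ gates do not change the distribution of $\hat R(v)$. Thus *this input displacement only translates the output distribution of $\hat R(v)$*, whatever the state of the ancillas.

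Choose $l$ so that, for a coherent state of mean photon number $9$, the component with more than $l$ photons has norm at most $0.01$. Let $U$ be a unitary that fixes the vacuum and adds $J$ photons to every mode of each Fock state with between $1$ and $l$ photons in total.

The vacuum amplitude of such a coherent state is $e^{-9/2}<0.012$. By (S1) and the triangle inequality, for large $J$ its image under $U$ gives probability at most $0.01$ to every interval of length $4$, for every unit quadrature. In contrast, the image of the vacuum gives probability at least $0.99$ to $[-2,2]$.

Suppose the circuit has error at most $\delta$ on both the vacuum and $e^{i\sqrt{18}\hat R(u)}|0\rangle^{\otimes n}$. Its two output distributions of $\hat R(v)$ are translates of each other. Therefore $0.99-\delta\le0.01+\delta$, which gives $\delta\ge0.49$. ∎

## S4. One-quadrature gates and the Kerr oscillator

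### A. States

By Theorem 7(a), $2n$ $1$-gates bring any state arbitrarily close to a state $\chi\otimes|0\rangle^{\otimes(n-1)}$. By Lemma S2, two $1$-gates prepare $\chi$ approximately from the vacuum. This gives the count $2n+2$.

### B. Unitaries

We use Eq. (2) with the circuit of Theorem 7(a). The factors $C$ and $C^\dagger$ cost $4n$ gates, so it remains to implement $W$ on the register.

Call a unitary on $L^2(\mathbb R^2)$ *monomial* if it has the form $\Psi\mapsto e^{i\theta}\,\Psi\circ T$, with $\theta$ real and measurable and $T$ a measure-preserving bijection.

**Lemma S5 (Monomial unitaries).** *Every monomial unitary is a strong limit of $(10,1)$-circuits.*

*Proof.* First consider a permutation $\pi$, with arbitrary phases, of finitely many vectors $r_k\otimes r_{k'}$. By Lemma S4, four $1$-gates map these vectors approximately, and up to phases, to states $|X_j+iP_j\rangle\otimes|0\rangle$. After a rotation, both coordinates are as widely separated as we wish.

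Apply a position phase equal to $(P_{\pi(j)}-P_j)x$ near $X_j$. Then apply a momentum phase equal to $(X_j-X_{\pi(j)})p+c_j$ near $P_{\pi(j)}$. This permutes the coherent states, and the constants $c_j$ set the phases. Undoing the encoding brings the total to ten gates. Dilations and translations give the same result for any square grid.

The general case follows by the usual approximation by permutations [16]. It suffices to approximate the monomial unitary on the indicators of finitely many disjoint sets $A_i$ of finite measure. By subdividing, we may assume that $e^{i\theta}$ is nearly constant on each $T^{-1}A_i$. Approximate $A_i$ and $T^{-1}A_i$ by unions of equally many small grid squares, disjoint for different $i$. Matching these squares defines the required permutation with phases. ∎

The next lemma uses the single-excitation encoding of Refs. [8, 17], in which an arbitrary unitary matrix becomes a linear change of variables. Here all the auxiliary oscillators are simulated inside one mode.

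**Lemma S6 (Unitaries on a register).** *For all $d,\eta$ there is $\Delta$ such that every unitary $W$ on a $(d,\Delta)$-register $\mathcal R$ is implemented on $\mathcal R\otimes|0\rangle$, within $\eta$, by a two-mode $(50,1)$-circuit.*

*Proof.* Rotate the register so that the positions $X_j$ of its labels $\zeta_j=X_j+iP_j$ are $c_d\Delta$-separated. Let $j(x)$ be the index of the $X_j$ closest to $x$.

The Lebesgue measure spaces $\mathbb R$ and $\mathbb C^d$ are isomorphic. Use this to regard the position of mode 2 as a vector $y\in\mathbb C^d$. The functions $\chi_j(y)=\pi^{-d/2}y_je^{-|y|^2/2}$ are orthonormal.

By Lemma S2, choose a common $K$ and functions $\theta_j,h_j$ that prepare $\chi_j$ approximately from the vacuum. Set

$$V=(\mathbb 1\otimes S_K^\dagger)\,\exp\!\big[ih_{j(\hat x_1)}(\hat p_2)\big]\,\exp\!\big[i\theta_{j(\hat x_1)}(\hat x_2)-iP_{j(\hat x_1)}\hat x_1\big].$$

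For large $\Delta$, we have $V(|\zeta_j\rangle\otimes|0\rangle)\simeq w_j:=|X_j\rangle\otimes\chi_j$. Hence $V$ is close, on $\mathcal R\otimes|0\rangle$, to a unitary identification of $\mathcal R$ with the span of the orthonormal vectors $w_j$. Let $(u_{lj})$ be the matrix of $W$ under this identification.

In the momentum representation of mode 1, $w_j(p,y)=g(p)e^{-iX_jp}\chi_j(y)$. Define

$$(Z\Psi)(p,y)=\Psi(p,y'),\qquad y'_j=\sum_lu_{lj}\,e^{i(X_j-X_l)p}\,y_l .$$

For each $p$ the map $y\mapsto y'$ is unitary, so it preserves both $|y|$ and Lebesgue measure. Direct substitution gives $Zw_j=\sum_lu_{lj}w_l$.

Thus $V^\dagger ZV$ approximates $W$. Up to Gaussian factors it is a product of five monomial unitaries, and Lemma S5 applies. ∎

In Theorem 7, $d$ is fixed before $\Delta$. Lemma S6 can therefore be applied to $W$, using the emptied second mode. This gives the count $4n+50$ for $n\ge2$.

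### C. Kerr gates

The following lemma completes the proof of Theorem 4.

**Lemma S7 (One Kerr gate simulates any $1$-gate).** *For almost every $(\mu,\nu)\in(0,\infty)\times\mathbb R$, every $e^{if(\hat x)}$ is a strong limit of operators $D(X)^\dagger e^{-i\tau\hat H}D(X)$, with $X\in\mathbb R$, $\tau\ge0$ and $\hat H$ as in Eq. (1).*

*Proof.* The operators $\hat H$ are self-adjoint on the domain of $\hat N^2$ and have compact resolvent. Their eigenvalues $\epsilon_0<\epsilon_1<\cdots$ are simple. For $\nu\ne0$, this holds because a three-term recurrence determines each eigenvector from its vacuum component. For $\nu=0$, it follows from $\mu>0$.

Each $\epsilon_k$ is therefore real analytic in $(\mu,\nu)$ [18]. Second-order perturbation theory gives

$$\epsilon_k=k^2+\mu k+\nu^2\left(\frac k{2k-1+\mu}-\frac{k+1}{2k+1+\mu}\right)+O(\nu^3),$$

with the first fraction omitted for $k=0$.

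Consider an integer combination $\sum_{k\le l}z_k\epsilon_k$ with $z_l\ne0$. Its $\nu^2$ coefficient is a rational function of $\mu$ with a pole at $-(2l+1)$. The combination is thus a nonzero analytic function, and it vanishes only on a null set. There are countably many such combinations, so the eigenvalues are rationally independent for almost every $(\mu,\nu)$.

Fix such a pair. By Kronecker's theorem, the strong closure of $\{e^{-i\tau\hat H}:\tau\ge0\}$ contains $e^{iF(\hat H)}$ for every real function $F$.

Since $D(X)^\dagger\hat ND(X)=\hat N+X\hat x+X^2/2$, we have

$$\hat H_X:=X^{-3}\big(D(X)^\dagger\hat HD(X)-X^4/4\big)\longrightarrow\hat x$$

on Schwartz vectors as $X\to\infty$. Convergence on this common core implies $e^{if(\hat H_X)}\to e^{if(\hat x)}$ strongly for continuous real $f$ [19, Theorems VIII.20 and VIII.25]. Each $e^{if(\hat H_X)}$ has the form $D(X)^\dagger e^{iF(\hat H)}D(X)$. Finally, a measurable $f$ is an almost-everywhere limit of continuous functions. ∎

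## S5. Tomography of doped states

To respect the moment constraint, we approximate in the Schwartz topology, in which every moment of the energy is continuous. In this section all gates are generated by polynomials.

Let $a=\lfloor\kappa/2\rfloor$ and $s=\lceil t/2\rceil$, so that $m=as$ and $2s-1\le t$. Group the positions of $m$ modes into vectors $y_1,\dots,y_s\in\mathbb R^a$. Fix a real normalised $b\in C_c^\infty((-\frac14,\frac14))$, and let $B=b^{\otimes a}$.

**Lemma S8 (Approximation with all moments).** *Every unit vector given by a finite sum*

$$\psi=\sum_{k_2,\dots,k_s\in\mathbb Z^a}\psi_{k_2\dots k_s}(y_1)\prod_{j=2}^sB(y_j-k_j),\qquad\psi_{k_2\dots k_s}\in C_c^\infty(\mathbb R^a),$$

*is a Schwartz limit of $(2s-1,\kappa)$-doped states.*

*Proof.* We argue by induction on $s$. For $s=1$, the Fock expansion of $\psi$ converges in the Schwartz topology. By Lemma S1, one gate prepares each normalised truncation exactly.

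For $s>1$, write $\psi=\sum_k\psi_k(y_1,w)B(y_s-k)$, where $w=(y_2,\dots,y_{s-1})$. For large $L$, the function

$$\varphi_L=\sum_k\psi_k(y_1-Lk,w)$$

is a unit vector of the same form with $s-1$ groups. Hence $\varphi_L\otimes B$ is a Schwartz limit of $(2s-2,\kappa)$-doped states.

The substitution $y_s\mapsto y_s-y_1/L$ is a Gaussian unitary. It produces

$$\sum_k\psi_k(y_1-Lk,w)\,B(y_s-y_1/L). \tag{S2}$$

For large $L$, the $k$-th term is supported where $\|y_s-k\|_\infty<1/3$. Let $\sigma:\mathbb R^a\to\mathbb R^a$ be smooth and equal to $k$ on each such cube. The substitution $y_1\mapsto y_1+L\sigma(y_s)$ turns (S2) into

$$\sum_k\psi_k(y_1,w)\,B(y_s-k-y_1/L). \tag{S3}$$

If $\sigma$ is replaced by a polynomial map, this substitution is generated by a polynomial in $2a\le\kappa$ commuting quadratures. It is also continuous on Schwartz space.

Since (S2) has compact support, we can choose polynomials that converge to $\sigma$, with all derivatives, on the relevant compact set. The resulting vectors converge to (S3) in the Schwartz topology. Thus (S3) is a Schwartz limit of $(2s-1,\kappa)$-doped states. As $L\to\infty$, it converges to $\psi$ in the same topology. ∎

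*Proof of Theorem 5.* For $k\in\{0,\dots,q-1\}^m$, let $b_k(x)=\prod_{i=1}^mb(x_i-k_i)$. These $D=q^m$ unit vectors have disjoint supports, and Lemma S8 applies to their span.

Let $\hat N_m$ be the total photon number of the $m$ modes. The vectors $\hat N_mb_k$ also have disjoint supports, and

$$\|\hat N_mb_k\|\le C_0\,m\,(1+\|k\|_\infty^2)$$

for a universal constant $C_0$. Take $E_0>1+2C_0$ and

$$q=\Big\lfloor\sqrt{nE/(6C_0m\varepsilon)}\Big\rfloor .$$

Assume first that $q$ exceeds a sufficiently large universal constant $q_0$. By the Gilbert–Varshamov bound, there are at least $e^{(D-1)/8}$ sign vectors $z\in\{\pm1\}^{D-1}$ that differ pairwise in at least a quarter of their entries. With $\eta=3\varepsilon$, define

$$\psi_z=\Big(\sqrt{1-\eta^2}\,b_0+\frac\eta{\sqrt{D-1}}\sum_{k\ne0}z_kb_k\Big)\otimes|0\rangle^{\otimes(n-m)} .$$

For distinct $z,z'$ in this family, $0\le\langle\psi_z,\psi_{z'}\rangle\le1-\eta^2/2$. Their trace distance is therefore at least $\eta/\sqrt2>2\varepsilon$. Moreover,

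$$\|\hat E_n\psi_z\|\le\frac n2+C_0m+3\varepsilon\,C_0mq^2<nE .$$

Both conclusions are strict inequalities. By Lemma S8, they remain true for suitable $(t,\kappa)$-doped states arbitrarily close to the $\psi_z$.

A tomography algorithm using $N$ copies identifies $z$ from these doped states with probability at least $2/3$. If the approximations are close enough, the same measurement identifies $z$ from $\psi_z^{\otimes N}$ with probability at least $1/2$.

All the vectors $\psi_z^{\otimes N}$ lie in a symmetric subspace of dimension $\binom{N+D-1}N$. The success probabilities sum to at most this dimension, so

$$\tfrac12e^{(D-1)/8}\le\binom{N+D-1}N\le\Big(\frac{e(N+D)}N\Big)^N .$$

Since $D\ge q_0$, this forces $N\ge c_1D=c_1q^m$ for a universal $c_1\in(0,1)$. The claimed bound follows for every $c\le c_1^2/(24C_0)$.

If $q\le q_0$, a sufficiently small $c$ makes the claimed bound at most one. At least one copy is needed, because the class contains two coherent states at distance greater than $2\varepsilon$. Finally, $c$ does not depend on $E_0$, so we may enlarge $E_0$ to ensure $cE_0\ge1$. ∎
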